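\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{assumption*}{Assumption}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Limits of Exploiting Relevance:\\ Safe Exploitation When Irrelevant Types Leak}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner that recommends treatments or screens network traffic often pays to see an outcome, and is expected to be right whenever it does not look. Tekin and van der Schaar showed that this is possible without the curse of dimensionality when the reward of each action depends on only $d$ of the $D$ types of context. We determine how far their guarantee extends when relevance is not exact. Let the other types leak linearly into the relevant ones, with unknown coefficients of size at most $\theta$. We prove that an algorithm whose exploitation steps are all $\epsilon$-optimal with high probability needs on the order of
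\[
\epsilon^{-(d+2)}\,(1+\theta/\epsilon)^{(1-2^{-d})(D-d)}
\]
explorations, even if it is told which types are relevant. Any fixed amount of leakage thus brings back all but a $2^{-d}$ fraction of the irrelevant dimensions. We also prove that, for every $d$, the constant $1-2^{-d}$ is best possible as $D\to\infty$. The lower bound comes from a recursive construction on paraboloids. The upper bound comes from a new incidence theorem for points and flats of codimension $d$.
\end{abstract}

\section{Introduction}

Systems that suggest a treatment, screen a connection or choose an article for a reader see many measurements before each decision. They often see the outcome only if someone pays for it, through a follow-up examination or an analyst's label. Such a system should know when it can act without feedback. If the context has $D$ dimensions and the rewards are merely Lipschitz, acting $\epsilon$-optimally at every unchecked step takes about $\epsilon^{-(D+2)}$ observations.

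Tekin and van der Schaar \cite{releaf} avoid this cost through a \emph{relevance relation}: the reward of each action depends on at most $d=D_{\mathrm{rel}}$ unknown types of context. Their algorithm RELEAF observes rewards only when it explores. With high probability, \emph{every} one of its exploitation steps is nearly optimal, and the exponents in its bounds do not depend on $D$.

In applications, rewards tend to depend mostly, rather than only, on a few types. A laboratory reading drifts a little with age and weight, and a sensor picks up a little of its neighbors. We ask whether the guarantee of RELEAF can be improved to cover the mildest such effect, in which the reward is still a function of $d$ numbers, each a relevant type plus a small linear combination of the other types. Our contributions are the following.
\begin{itemize}
\item We construct context sequences on which leakage of size $\theta$ multiplies the necessary number of explorations by $(1+\theta/\epsilon)^{(1-2^{-d})(D-d)}$. Leakage is therefore harmless only when $\theta=O(\epsilon)$. For fixed $\theta>0$ and $d\ge\log_2D$, relevance saves less than one dimension.
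\item We give an algorithm that matches this exponent up to $o(D)$, for every fixed $d$. Its analysis bounds the length of a sequence of points, each on a flat of codimension $d$ that avoids all earlier points.
\item We deduce that a regret bound made of per-step guarantees, as that of RELEAF is, has time order $T^{1-\Theta(1/D)}$ under leakage. The time order of the ordinary regret remains independent of $D$.
\end{itemize}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:form} sets up the problem. Section \ref{sec:main} contains the construction, the algorithm and the bounds, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Contextual bandits with low-dimensional structure}
RELEAF has regret $\tilde O(T^{g(d)})$ with $g(d)\le(2d+3)/(2d+4)$ \cite{releaf}. Tur\u{g}ay, Bulucu and Tekin \cite{turgay} improve the exponent when observations are free. Both papers assume exact relevance. Rewards that depend on unknown linear indices are studied in \cite{macai,multi}, where the objective is cumulative regret.

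\subsection{Learning with a guarantee at every step}
Being accurate whenever no feedback is requested is the KWIK requirement \cite{kwik}, and our certificates follow \cite{dann}. Such problems are closely tied to the eluder dimension \cite{russo}, which also yields bandit lower bounds \cite{foster}. Our two reductions to geometry (Theorems \ref{thm:lower} and \ref{thm:alg}) use familiar tools: a change of measure, pairwise elimination as in \cite{kwik}, and random thinning as in \cite{clarkson}.

The closest lower bound is due to Li, Kamath, Foster and Srebro \cite{lkfs} and to Dong, Yang and Ma \cite{dong}. They pack spherical caps to show that a single ReLU has eluder dimension at least roughly $\epsilon^{-D/2}$. One level of our recursion is a layered version of their packing. The recursion raises the coefficient of $D$ from $1/2$ to $1-2^{-d}$; see Table \ref{tab:compare}.

\subsection{Incidence geometry}
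The \emph{minimal distance problem} asks how many points of the unit cube can each lie on a line that stays at distance $r$ from all the other points. In the plane, Cohen, Pohoata and Zakharov \cite{cpz} proved the upper bound $r^{-3/2-o(1)}$, and Pohoata \cite{pohoata} showed that it is sharp. Maldague, Wang and Zakharov \cite{mwz} obtained $r^{-3+\gamma}$ in $\mathbb R^3$ for a small $\gamma>0$. Constructions in higher dimensions appear in \cite{hpvz}. Apart from \cite{mwz}, we know of no power saving in codimension two or more. Theorem \ref{thm:geom} gives one in every fixed codimension when $D$ is large, even if each flat avoids only the earlier points.

Our proof follows the plan of Roth \cite{roth} and of the high-low method \cite{gsw}: find coarse incidences, then refine them by Fourier analysis. From \cite{cpz} we take boxes in the space of positions and slopes, the choice of an extremal box, and the notion of stability. The new ingredients are the weight that produces $1-2^{-d}$ and a random walk through several boxes, each responsible for different frequencies. The assignment of frequencies to boxes is modeled on canonical filtrations of lattices \cite{grayson}.

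\begin{table}[h]
\centering
\caption{Coefficient of $D$ in the exponent of $1/\epsilon$ for the number of explorations.}
\label{tab:compare}
\begin{tabular}{|l|c|c|c|}
\hline
 & Relevance & Lower bound & Upper bound\\ \hline
RELEAF \cite{releaf} & exact & -- & $0$\\ \hline
Cap packing \cite{lkfs,dong}; uniform grid & linear scores & $1/2$ & $1$\\ \hline
This work & linear scores, any $\theta>0$ & $1-2^{-d}$ & $1-2^{-d}+o(1)$\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation and Preliminaries}\label{sec:form}

\subsection{Notation}
There are $K\ge2$ actions and $D$ types. We take $1\le d<D$ and put $m=D-d$. The norm $\|\cdot\|$ is the maximum norm and $\|\cdot\|_2$ is the Euclidean norm. Positive constants $c_D,C_D$ depend only on $D$.

\subsection{Problem formulation}
At time $t$ the learner sees $\bx_t\in[0,1]^D$ and selects an action $a$. The reward lies in $[0,1]$ and has conditional mean $\mu(a,\bx_t)$. The learner either observes it at cost $c_O\ge0$ (\emph{explores}) or does not observe it (\emph{exploits}). The context sequence is arbitrary and fixed in advance.

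Fix $\theta\in[0,1]$. Given a set of $d$ types, write $\bx=(y,z)$, where $y\in[0,1]^d$ lists those types and $z\in[0,1]^m$ the others. A \emph{score map} for this set is a linear map $w(\bx)=y-\Xi z$ with $\Xi\in[-\theta,\theta]^{d\times m}$.

\begin{assumption*}[Relevance with Leakage]
For each action $a$ there are an unknown set $\mathcal R(a)$ of $d$ types, an unknown score map $w_a$ for it, and an unknown function $f_a:\mathbb R^d\to[0,1]$, $1$-Lipschitz for $\|\cdot\|$, such that $\mu(a,\bx)=f_a(w_a(\bx))$.
\end{assumption*}

For $\theta=0$ this is the model of \cite{releaf}, up to the normalization of the Lipschitz constant.

At each exploitation step the learner announces a \emph{certificate} $\epsilon_t\ge0$. It is \emph{$\delta$-sound} if, for every instance and context sequence, with probability at least $1-\delta$ its action is $\epsilon_t$-optimal at all exploitation steps. It is \emph{$(\epsilon,\delta)$-safe} if it is $\delta$-sound with $\epsilon_t\equiv\epsilon$. These are the guarantees in Theorems 1 and 4 of \cite{releaf}.

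Let $N^*(\epsilon,\delta,\theta)$ be the smallest worst-case expected number of explorations of an $(\epsilon,\delta)$-safe algorithm. The worst case is over instances and context sequences of any length. We assume $\epsilon,\delta\le1/16$.

\subsection{Eluding sequences}
A sequence of contexts and score maps $(\bx_j,w_j)_{j\le n}$, all for the same set of types, is \emph{$r$-eluding} if
\[
\|w_j(\bx_i-\bx_j)\|\ge r\qquad\text{for all } i<j .
\]
That is, the level set of $w_j$ through $\bx_j$, a flat of codimension $d$, keeps away from all earlier points. For $0<r\le1$, let $\cE(r,\theta)$ be the greatest length of such a sequence. The points are $r/D$-separated, so $\cE(r,\theta)\le C_Dr^{-D}$.

\section{The Cost of Safe Exploitation}\label{sec:main}

\subsection{Why does leakage bring back the irrelevant types?}
Tangent planes to a paraboloid let one score locate $z$ to within about $r^{1/2}$. Inside the resulting small cube, a more sharply curved paraboloid still has small slopes. A second score can therefore locate $z$ to within $r^{3/4}$, a third to within $r^{7/8}$, and so on. The following lemma is one step of this recursion.

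\begin{lemma}\label{lem:step}
Let $C\subseteq[0,1]^m$ be a cube of side $L$, and let $q=\max\{1,\lfloor\sqrt{\theta L/(4mr)}\rfloor\}$. There is a list of at least $q^m/(4r)$ pairs $(C_j,\ell_j)$ with the following properties. Each $C_j\subseteq C$ is a cube of side $L/(2q\sqrt m)$. Each $\ell_j$ is affine, has gradient in $[-\theta,\theta]^m$, and maps $C_j$ into $[0,1]$. Finally, $\ell_i(z)-\ell_j(z)\ge r$ whenever $i<j$ and $z\in C_i$.
\end{lemma}

\begin{proof}
Let $o$ be a corner of $C$, and put $\kappa=\theta/(2mL)$ and $\sigma=L/q$. Divide $C$ into $q^m$ cubes of side $\sigma$. For each center $c$, let $C_c$ be the concentric cube of side $\sigma/(2\sqrt m)$, and put
\[
T_c(z)=\kappa\big(\|z-o\|_2^2-\|z-c\|_2^2\big).
\]
This function is affine. Its gradient has entries at most $2\kappa L\le\theta$ in absolute value, and $-1/32\le T_c\le1/2$ on $C_c$.

If $z\in C_c$ and $c'\ne c$, then $q\ge2$, $\|z-c\|_2\le\sigma/4$ and $\|z-c'\|_2\ge3\sigma/4$. Hence $T_c(z)-T_{c'}(z)\ge\kappa\sigma^2/2\ge r$. Now list the pairs $(C_c,\,T_c+1/2-kr)$, for all $c$ and all integers $0\le k\le1/(4r)$, in order of increasing $k$.
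\end{proof}

\begin{theorem}\label{thm:construct}
For all $D>d$, we have $\cE(r,\theta)\ge c_D\,r^{-d}(1+\theta/r)^{(1-2^{-d})(D-d)}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:step} to $[0,1]^m$, then to the cube of each resulting pair, and so on to depth $d$. A leaf of this tree is a chain $(C^1,\ell^1),\dots,(C^d,\ell^d)$. Assign to it the center $z$ of $C^d$, the vector $y=(\ell^1(z),\dots,\ell^d(z))$, and the matrix $\Xi$ with rows $\nabla\ell^1,\dots,\nabla\ell^d$.

Order the leaves lexicographically. If leaves $i<j$ first differ at level $k$, then the $k$th coordinate of $w_j(\bx_i-\bx_j)$ is $\ell_i^k(z_i)-\ell_j^k(z_i)\ge r$. So the sequence is $r$-eluding.

Let $L_k$ be the side of the cubes at level $k$, and put $Z_k=1+\theta L_k/r$. Up to factors depending on $D$, the value of $q$ used at level $k+1$ is $Z_k^{1/2}$, and so is $Z_{k+1}$. The number of leaves is thus at least $c_Dr^{-d}Z_0^{m(1/2+1/4+\dots+2^{-d})}$.
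\end{proof}

\subsection{Lower bound on the number of explorations}

\begin{theorem}\label{thm:lower}
For all $D>d$,
\[
N^*(\epsilon,\delta,\theta)\ge c_D\,K\,\epsilon^{-(d+2)}\Big(1+\frac\theta\epsilon\Big)^{(1-2^{-d})(D-d)}\ln\frac1\delta .
\]
This holds even if the learner knows the sets $\mathcal R(a)$ and the whole context sequence.
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

For example, take $D=15$ and $d=2$, the values suggested by the intrusion detection experiment in \cite{releaf}. The exponent of $1/\epsilon$ is $4$ when $\theta=0$ and at least $13.75$ for every fixed $\theta>0$. With no relevance structure at all it is $17$.

\subsection{A safe algorithm}
Put $r=\epsilon/252$ and $M=\lceil C_Dr^{-2}\ln(K/(\epsilon\delta))\rceil$. Let $\mathcal W$ be the finite set of score maps, for all sets of $d$ types, in which the entries of $\Xi$ are multiples of $r/D$.

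For $w\in\mathcal W$ and $j\in\mathbb Z^d$, define the \emph{slab} $\{\bx:\|w(\bx)-rj\|\le2r\}$. Two slabs of $w$ are \emph{adjacent} if their indices satisfy $\|j-j'\|\le1$. The slab \emph{assigned} to $\bx$ has index $\lfloor w(\bx)/r\rfloor$.

Each action keeps its own samples, of two kinds, and its own set of \emph{active} maps, initially $\mathcal W$. Once a slab contains $M$ samples of the first kind, its estimate is fixed as their mean reward. Let $\hat f_w(\bx)$ be the estimate of the slab of $w$ assigned to $\bx$. At time $t$ each action proceeds as follows.
\begin{enumerate}
\item If $\hat f_w(\bx_t)$ is undefined for some $w\in\mathcal W$, it requests a sample of the first kind.
\item Otherwise, if $|\hat f_w(\bx_t)-\hat f_{w'}(\bx_t)|>120r$ for two active maps, it requests a sample of the second kind.
\item Otherwise, it reports $\hat f_w(\bx_t)$ for some active $w$ (or $0$ if there is none).
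\end{enumerate}
If there are requests, the learner explores to serve one of them. If not, it exploits the action with the largest report. Maps are deactivated by two rules.
\begin{itemize}
\item A map is deactivated if two of its adjacent slabs have estimates more than $8r$ apart.
\item For each ordered pair $(w,w')\in\mathcal W^2$, wait for $M$ samples of the second kind at which $\hat f_w-\hat f_{w'}>16r$. Average the reward minus $(\hat f_w+\hat f_{w'})/2$ over them. Deactivate $w'$ if the average is positive, and $w$ otherwise.
\end{itemize}

\begin{theorem}\label{thm:alg}
We have $N^*(\epsilon,\delta,\theta)\le C_D\,K\epsilon^{-2}\ln(K/(\epsilon\delta))\;\cE(\epsilon/252,\theta)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:alg}.\end{proof}

\subsection{Optimality of the constant $1-2^{-d}$}

\begin{theorem}\label{thm:geom}
For every $d\ge1$ and $\eta>0$ there is $D_0(d,\eta)$ such that, for all $D\ge D_0(d,\eta)$ and all $r$ and $\theta$,
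\[
\cE(r,\theta)\le C_{D,\eta}\,r^{-d}(1+\theta/r)^{(1-2^{-d}+\eta)(D-d)} .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:geom}.\end{proof}

Informally, the constant arises as follows. Let $\phi(k)$ be the best coefficient of $m$ with $k$ scores. In an extremal sequence the positions have entropy rate at least $\phi(k)$. Any one score has rate at least $\phi(k)-\phi(k-1)$, because fixing it leaves a problem with $k-1$ scores. Fourier analysis forces an incidence once the two rates add up to more than $1$. The critical recursion $2\phi(k)-\phi(k-1)=1$ gives $\phi(k)=1-2^{-k}$.

Theorems \ref{thm:alg} and \ref{thm:geom} give the counterpart of Theorem \ref{thm:lower}.

\begin{corollary}\label{cor:upper}
For $D\ge D_0(d,\eta)$,
\[
N^*(\epsilon,\delta,\theta)\le C_{D,\eta}\,K\,\epsilon^{-(d+2)}\Big(1+\frac\theta\epsilon\Big)^{(1-2^{-d}+\eta)(D-d)}\ln\frac K{\epsilon\delta}.
\]
\end{corollary}

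\subsection{Time order of the regret}
The analysis of RELEAF charges $1+c_O$ for each exploration, and a certificate proportional to the current interval lengths for each exploitation. For any $\delta$-sound algorithm, call the expected sum of the charges $1+c_O$ and $\epsilon_t$ up to time $T$ its \emph{certified regret}.

\begin{corollary}\label{cor:regret}
Fix $K$, $D$, $d$, $\delta$, $c_O$ and $\theta>0$, and let $p=D-(D-d)2^{-d}$. Every $\delta$-sound algorithm has worst-case certified regret $\Omega(T^{(p+2)/(p+3)})$. If $D\ge D_0(d,\eta)$, then certified regret $\tilde O(T^{(p'+2)/(p'+3)})$ is attainable for known $T$, where $p'=p+\eta(D-d)$.
\end{corollary}
\begin{proof}
The lower bound is proved in Appendix \ref{app:lower}. For the upper bound, use Corollary \ref{cor:upper} with $\epsilon=T^{-1/(p'+3)}$.
\end{proof}

\begin{remark}
The loss is caused by the per-step guarantee. For fixed $K$ and $D$, the reward functions have an $\epsilon$-net of logarithmic size $O(\epsilon^{-d})$. Run exponential weights over its greedy policies, and at each step observe a uniformly random action with probability $\epsilon$. The standard analysis \cite{auer,labeleff} gives ordinary regret $O(\epsilon T+\sqrt{T\epsilon^{-d-1}})$. This is $O(T^{(d+2)/(d+3)})$ for the best $\epsilon$, whatever $\theta$ is.
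\end{remark}

\section{Conclusion}\label{sec:conc}
The guarantee that RELEAF gives at every exploitation step requires relevance to be exact at the scale of the desired accuracy. Under any fixed linear leakage, $d$ relevant types save only a $2^{-d}$ fraction of the remaining dimensions, and this fraction is asymptotically attained.

Our bounds leave a gap of $o(D)$ in the exponent, so the exact exponent for given $D$ and $d$ is not determined here. The algorithm enumerates a grid of score maps, and we have not tried to make it computationally efficient.

\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Take a $4\epsilon$-eluding sequence $(\bx_j,w_j)_{j\le n}$, and present each $\bx_j$ in turn for a block of consecutive steps. Rewards are Bernoulli. In the \emph{base} instance, action $1$ has constant mean $1/2+2\epsilon$ and the other actions have mean $1/2$. Put
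\[
\ell=\big\lfloor(K-1)\ln(1/\delta)/(512\epsilon^2)\big\rfloor\ge1 .
\]
Fix a $\delta$-sound algorithm. Let $A_j$ be the event that, in block $j$, it exploits with a certificate at most $\epsilon$ before making $\ell$ explorations in that block. We claim that $A_j$ has probability at most $1/2$ in the base instance.

Suppose not. Stop the process at the first such exploitation, at the $\ell$th exploration of the block, or at the end of the block, whichever comes first. Let $A$ be the event that it stops at an exploitation of action $1$. By soundness, $A$ has base probability at least $1/2-\delta\ge7/16$.

Some action $a\ne1$ is explored at most $\ell/(K-1)$ times in expectation in block $j$ up to the stopping time. Change its mean to
\[
\mu(a,\bx)=\tfrac12+\big(4\epsilon-\|w_j(\bx-\bx_j)\|\big)_+ .
\]
The new instance is admissible and agrees with the base instance on all earlier blocks. Action $1$ is $2\epsilon$-suboptimal at $\bx_j$, so $A$ now has probability at most $\delta$.

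By the chain rule, the relative entropy of the stopped base process with respect to the new one is at most $64\epsilon^2\ell/(K-1)\le\frac18\ln(1/\delta)$. By data processing, it is at least $\frac7{16}\ln(1/\delta)-\ln2\ge\frac3{16}\ln(1/\delta)$. This contradiction proves the claim.

With blocks of length $\ell$, an $(\epsilon,\delta)$-safe algorithm therefore explores at least $n\ell/2$ times in expectation. Theorem \ref{thm:construct} now gives Theorem \ref{thm:lower}.

For Corollary \ref{cor:regret}, use blocks of length $\lceil\ell/\epsilon\rceil$. Outside $A_j$, block $j$ either has $\ell$ explorations or is charged at least $\epsilon$ at every step. The certified regret is thus at least $n\ell/2$. Take $n$ of order $\epsilon^{-p}$, and $\epsilon$ a large enough multiple of $T^{-1/(p+3)}$ that the blocks fit into $T$ steps.

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}
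The algorithm uses at most $K(C_D/r)^{C_D}$ averages, each over the first $M$ samples chosen by a predictable rule. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$ the noise in every one of them is at most $r$. We work on this event. Fix an action $a$ and write $\mu=\mu(a,\cdot)$.

\emph{Safety.} Round the entries of $w_a$ toward zero to obtain $w^*\in\mathcal W$. Then $\mu$ varies by at most $5r$ on a slab of $w^*$, and by at most $6r$ on two adjacent slabs. So $|\hat f_{w^*}-\mu|\le6r$, and the first rule never deactivates $w^*$.

In a test of $w^*$ against another map, $\mu$ lies more than $2r$ from the midpoint, on the side of $\hat f_{w^*}$. So $w^*$ wins every such test and stays active. Every report is then within $126r$ of $\mu$, and every exploitation is $\epsilon$-optimal.

\emph{Samples of the first kind.} Put $n^*=\binom Dd\cE(r,\theta)$. This bounds the length of a sequence that is $r$-eluding except that its sets of types may vary.

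Each sample $t$ of the first kind has a map $w_t$ whose assigned slab holds fewer than $M$ earlier samples of that kind. That slab contains every $\bx$ with $\|w_t(\bx-\bx_t)\|\le r$. Mark the samples independently with probability $1/(2M)$, and retain $t$ if it is marked and none of those earlier samples is. Each sample is retained with probability at least $1/(4M)$, and at most $n^*$ are retained. So there are at most $4Mn^*$ samples of the first kind.

\emph{Samples of the second kind.} Each such sample $t$ has an active map $w_t$ for which $v_t=\hat f_{w_t}(\bx_t)$ satisfies $|v_t-\mu(\bx_t)|>60r$. Call an earlier sample of the second kind \emph{exceptional} for $t$ if $|\hat f_{w_t}-\hat f_{w^*}|>16r$ there. Fewer than $2M$ are exceptional, since $w_t$ has not lost a test to $w^*$.

If $s<t$ is not exceptional and $\|w_t(\bx_s-\bx_t)\|<r$, then the assigned slabs are adjacent, so
\[
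|\mu(\bx_s)-v_t|\le6r+16r+8r=30r .
\]
Cut $\mathbb R$ into half-open bins of length $30r$. Three bins meet $[v_t-30r,v_t+30r]$, and none of them contains $\mu(\bx_t)$.

Keep each bin with probability $1/2$ and mark each sample with probability $1/(4M)$, all independently. Retain $t$ if it is marked, none of its exceptional samples is marked, the bin of $\mu(\bx_t)$ is kept, and those three bins are not. This has probability at least $1/(128M)$. If $s<t$ are both retained, then $\|w_t(\bx_s-\bx_t)\|\ge r$. So there are at most $128Mn^*$ samples of the second kind.

Finally, forbid the algorithm to explore more than $132KMn^*$ times. This changes nothing on the good event, and makes the bound hold surely.

\section{Proof of Theorem \ref{thm:geom}}\label{app:geom}

\subsection{Preliminaries}
Let $\theta'=\max\{\theta,r\}$. Cutting the range of $y$ into cubes of side at most $\theta'$ and rescaling gives
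\[
\cE(r,\theta)\le\lceil1/\theta'\rceil^d\,\cE(r/\theta',1).
\]
After renaming $\eta$, it is thus enough to prove the following. For $\eta\le1/8$, $m$ large and then $\rho=1/r$ large, there is no $r$-eluding sequence with $\theta=1$ of length
\[
n=\lceil\rho^{\nu m}\rceil,\qquad \nu=1-2^{-d}+8\eta .
\]
Suppose there is one. Call its terms \emph{flags}, and write $\omega=(y,z,\Xi)$, with \emph{position} $z$ and \emph{slope} $\Xi$. Put
\[
\Delta(\omega',\omega)=y'-y-\Xi(z'-z).
\]
Then $\|\Delta(\omega',\omega)\|\ge r$ whenever $\omega'<\omega$ in the order of the sequence.

\emph{Conventions.} Put $\zeta=\eta/(100d^2)$. A small $h>0$ is chosen in terms of $d$ and $\eta$, before $m$. Constants in $O(\cdot)$ depend only on $d$ and $\eta$. We write $X\lesssim X'$ if $X\le\rho^CX'$ for large $\rho$, with $C$ independent of $m$ and $\rho$. This absorbs every factor that does not depend on $\rho$. We write $o(1)$ for a quantity bounded by $C/m$ with such a $C$.

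\emph{Ellipsoids.} Let $B$ be the Euclidean unit ball of $\mathbb R^d$. For a symmetric convex body put $|\Gamma|=\log_\rho\mathrm{vol}\,\Gamma$. For an ellipsoid $\Gamma=A^{1/2}B$ and a vector $\lambda$, put $\Gamma\oplus\lambda=(A+\lambda\lambda^\top)^{1/2}B$. It contains $\Gamma$ and $\lambda$, and lies in $\Gamma+[-1,1]\lambda$. The \emph{depth} of $\lambda$ is
\[
\dep(\lambda,\Gamma)=|\Gamma\oplus\lambda|-|\Gamma|=\tfrac12\log_\rho(1+\lambda^\top A^{-1}\lambda),
\]
so that $\lambda\in\rho^{\dep(\lambda,\Gamma)}\Gamma$.

\emph{Boxes and cells.} The \emph{box} of shape $(b,\Gamma)$ around $\omega$ is given by
\[
\|z'-z\|\le\rho^{-b},\qquad\|\lambda^\top(\Xi'-\Xi)\|\le1\quad\text{for all }\lambda\in\Gamma .
\]
Let $N_\omega(b,\Gamma)$ be the number of flags in it, and put
\[
F_\omega(b,\Gamma)=\tfrac1m\log_\rho\big(n/N_\omega(b,\Gamma)\big).
\]
This is nonnegative and nondecreasing in both arguments. For each shape, fix a partition of the space of pairs $(z,\Xi)$ into \emph{cells}, such that a cell lies in the box around each of its points and a box meets $\lesssim1$ cells. A grid in suitable linear coordinates will do.

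\begin{lemma}\label{lem:reg}
At least half of the flags are \emph{regular}, meaning that for all $-20\le b\le b'\le20$ and all ellipsoids $\rho^{-20}B\subseteq\Gamma\subseteq\Gamma'\subseteq\rho^{20}B$,
\begin{align}
F_\omega(b',\Gamma')-F_\omega(b,\Gamma)&\le b'-b+|\Gamma'|-|\Gamma|+o(1),\label{eq:lip}\\
F_\omega(b',\Gamma')-F_\omega(b,\Gamma')&\le F_\omega(b',\Gamma)-F_\omega(b,\Gamma)+o(1).\label{eq:sub}
\end{align}
\end{lemma}

\begin{proof}
Boxes of the two shapes are translates of products $U\times V\supseteq U'\times V'$ of symmetric convex sets. Write $N_\omega(U,V)$ for the counts. By comparison of volumes, $U\times V$ is covered by $H\lesssim\rho^{m(b'-b+|\Gamma'|-|\Gamma|)}$ translates of $\frac12(U'\times V')$. In each translate the numbers $1/N_\omega(U',V')$ sum to at most $1$. Exchanging the order of summation gives the first of the bounds
\[
\sum_\omega\frac{N_\omega(U,V)}{N_\omega(U',V')}\le nH,\qquad
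\sum_\omega\frac{N_\omega(U',V)\,N_\omega(U,V')}{N_\omega(3U,3V)\,N_\omega(2U',2V')}\le n .
\]
For the second, expand the numerator as a count of pairs $(\omega_1,\omega_2)$. Given $\omega_1$, there are at most $N_{\omega_1}(2U,2V)\le N_\omega(3U,3V)$ choices of $\omega_2$. Given both, all admissible $\omega$ lie in one translate of $U'\times V'$, where the numbers $1/N_\omega(2U',2V')$ sum to at most $1$.

There is a family of $\lesssim1$ shapes that approximates every shape in a slightly larger range within a factor $2$, from inside and from outside. Apply Markov's inequality and a union bound over pairs from this family. The first bound gives \eqref{eq:lip}, which shows that constant dilations change $F_\omega$ by $o(1)$. The second then gives \eqref{eq:sub}.
\end{proof}

By \eqref{eq:lip} and monotonicity, for $\tau\ge0$ and shapes in this range,
\begin{equation}\label{eq:slide}
|F_\omega(b+\tau,\rho^{-\tau}\Gamma)-F_\omega(b,\Gamma)|\le d\tau+o(1).
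\end{equation}

\emph{The weight.} Let $\chi$ equal $1$ on $(-\infty,1+\eta]$, vanish on $[1+2\eta,\infty)$, and be linear in between. For an ellipsoid $\Lambda$, let $k_\Lambda(v)$ be the number of its semi-axes shorter than $\rho^v$, and define
\[
\Phi(\Lambda)=\int_{\mathbb R}\chi(v)\big(1-2^{-k_\Lambda(v)}\big)\,dv .
\]
Then $\Phi(\rho^u\Lambda)=\int\chi(v+u)(1-2^{-k_\Lambda(v)})\,dv$, whose derivative in $u$ is $(1/\eta)$-Lipschitz.

\begin{lemma}\label{lem:weight}
Let $\mu_1,\dots,\mu_d\in\rho^{1+\eta/2}B$ be orthogonal for the inner product whose unit ball is $\Lambda$. Put $g_j=\dep(\mu_j,\Lambda)$ and $\Lambda^+=\Lambda\oplus\mu_1\oplus\dots\oplus\mu_d$. Then
\[
\Phi(\Lambda)-\Phi(\Lambda^+)+\sum_j\big(\Phi(\Lambda)-\Phi(\rho^{g_j}\Lambda)\big)\ge\sum_jg_j-o(1).
\]
\end{lemma}

\begin{proof}
Add the $\mu_j$ one at a time. By orthogonality, $\mu_j$ still has depth $g=g_j$ when it is added. Eigenvalues interlace under a rank-one update, so the counting function drops by exactly $1$ on a set $I$ of measure $g$. No eigenvalue grows by more than $\rho^{2+\eta}$, so the part of $I$ above $1+\eta$ has measure $o(1)$. The counting function never exceeds $k_\Lambda$, so $\Phi$ drops by at least $\int_I\chi\,2^{-k_\Lambda}$.

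Put $\psi(v)=\chi(v)-\chi(v+g)$, so that $\int\psi=g$. For every $v_0\le\infty$,
\[
\int_{-\infty}^{v_0}\psi\;\le\; g-\min\{g,(1+\eta-v_0)_+\}\;\le\int_{I\cap(-\infty,v_0]}\chi+o(1).
\]
The nonincreasing function $2^{-k_\Lambda}$ is a convex combination of indicators of such half-lines. Hence the drop is at least $\int\psi\,2^{-k_\Lambda}-o(1)$. Add $\Phi(\Lambda)-\Phi(\rho^g\Lambda)=\int\psi\,(1-2^{-k_\Lambda})$ and sum over $j$.
\end{proof}

We use the double large sieve of Bombieri and Iwaniec in the following form.

\begin{lemma}[\cite{bi}]\label{lem:sieve}
Let $(\xi,\alpha)$ and $(x,\beta)$ be independent and take finitely many values. Suppose that $\alpha,\beta$ are complex numbers of modulus at most $1$, and that $\xi,x\in\mathbb R^m$ lie in cubes of sides $L_1,L_2\ge1$. Suppose also that every cube of side $1/L_2$ contains $\xi$ with probability at most $p_1$, and every cube of side $1/L_1$ contains $x$ with probability at most $p_2$. Then, for an absolute constant $C$,
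\[
|\E\,\alpha\beta e^{2\pi i\,\xi\cdot x}|^2\le(CL_1L_2)^mp_1p_2 .
\]
\end{lemma}

\subsection{An extremal family of boxes}
Fix a regular flag and write $F=F_\omega$. Let $\tau$ be random, with density $1/(\ell\tau)$ on $[h^{2/3},h^{1/3}]$, where $\ell=\frac13\ln(1/h)$. Choose $(b,\Gamma)$ to minimize, within $1/m$ and over all shapes,
\[
\Psi(b,\Gamma)=\E_\tau F(b+\tau,\rho^{-\tau}\Gamma)+(1+\eta)\,\Phi(\rho^b\Gamma).
\]
At $(-\eta,\rho^{-\eta}B)$ the boxes contain all flags, so $\Psi\le1-2^{-d}+6\eta$ there. Our choice therefore satisfies
\begin{equation}\label{eq:big}
\E_\tau F(b+\tau,\rho^{-\tau}\Gamma)\le\nu-\eta,\qquad\Phi(\rho^b\Gamma)\le2 .
\end{equation}
The second inequality gives $\rho^b\Gamma\supseteq\rho^{-3}B$. We may assume $\rho^b\Gamma\subseteq\rho^2B$, since shortening longer axes to $\rho^2$ does not increase $\Psi$.

Moreover, $-6<b<2$. If $b\ge2$, the flags in any of the boxes in \eqref{eq:big} have $r/2$-separated values of $y'$. If $b\le-6$, their slopes are within $\rho^{-2}$ of $\Xi$, so they have $r/2$-separated values of $y'-\Xi z'$. Either way each box holds $\lesssim1$ flags, contrary to \eqref{eq:big}. All shapes used below are thus in the range of Lemma \ref{lem:reg}.

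Define the increments in position and in slope at offset $\tau$ by
\begin{align*}
P_\tau(u)&=F(b+\tau+u,\rho^{-\tau}\Gamma)-F(b+\tau,\rho^{-\tau}\Gamma),\\
Q_\tau(\Gamma')&=F(b+\tau,\rho^{-\tau}\Gamma')-F(b+\tau,\rho^{-\tau}\Gamma).
\end{align*}
Put $\Sigma_1=\rho^{1+\eta/2-b}B$. Let $\mu_1,\dots,\mu_d\in\Sigma_1$ be $\Gamma$-orthogonal with depths $g_j$, and let $\Gamma^+=\Gamma\oplus\mu_1\oplus\dots\oplus\mu_d$. Compare $\Psi(b,\Gamma)$ with $\Psi(b,\Gamma^+)$ and with each $\Psi(b+g_j,\Gamma)$. Lemma \ref{lem:weight} gives
\begin{equation}\label{eq:frost}
\E_\tau\Big[Q_\tau(\Gamma^+)+\sum_jP_\tau(g_j)\Big]\ge(1+\eta)\sum_jg_j-o(1).
\end{equation}

Next put
\[
H_{i,j}(\tau)=F(b+\tau+(i+1)h,\rho^{jh-\tau}\Gamma)-F(b+\tau+ih,\rho^{jh-\tau}\Gamma).
\]
Call $\tau$ \emph{stable} if $H_{0,0}(\tau)-H_{0,1}(\tau)\le h^{7/6}$. At a stable offset, positions and slopes are nearly independent at relative scale $\rho^{-h}$.

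\begin{lemma}\label{lem:stable}
The offset $\tau$ is unstable with probability $O(h^{1/6})$.
\end{lemma}

\begin{proof}
Write $\bar H_{i,j}=\E_\tau H_{i,j}(\tau)$. We have $0\le H_{i,j}\le h+o(1)$ and $H_{i+1,j-1}(\tau)=H_{i,j}(\tau+h)$. The laws of $\tau$ and $\tau+h$ differ by at most $h^{1/3}$ in total variation. So, up to errors $O(h^{4/3})$,
\[
\bar H_{0,1}=\bar H_{1,0},\qquad\bar H_{0,0}=\bar H_{-1,1}\le\bar H_{-1,0},
\]
where the inequality is \eqref{eq:sub}.

Put $W(u)=(1+\eta)\Phi(\rho^{b+u}\Gamma)$. Up to $1/m$, minimality gives $\bar H_{-1,0}\le W(-h)-W(0)$ and $\bar H_{0,0}+\bar H_{1,0}\ge W(0)-W(2h)$. Since $W'$ is Lipschitz,
\[
\bar H_{0,0}-\bar H_{0,1}\le2W(-h)-3W(0)+W(2h)+O(h^{4/3})=O(h^{4/3}).
\]
Also $H_{0,0}-H_{0,1}\ge-o(1)$ by \eqref{eq:sub}. Markov's inequality finishes the proof.
\end{proof}

\subsection{Assigning frequencies to offsets}
A single offset need not serve all frequencies. The next lemma shows that a few offsets do, and that the assignment has a short description.

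\begin{lemma}\label{lem:peel}
There are $R=O(\ell)$ and, for $1\le l\le R$, an offset $\tau_l$, a number $t_l\in(0,5)$ and an ellipsoid $\Gamma\subseteq E_l\subseteq\rho^5\Gamma$ with the following properties. Put $\Sigma_{l+1}=\Sigma_l\cap\rho^{t_l}E_l$ and $s_l=\max_{\lambda\in\Sigma_l}\dep(\lambda,\Gamma)$.
\begin{enumerate}
\item[(i)] $s_l>h/2$ for $l\le R$, and $s_{R+1}\le h/2$.
\item[(ii)] Either $\tau_l=0$ and $s_l\ge h^{2/3}$, or $\tau_l$ is stable and at distance at least $2s_l$ from $0$ and from every other $\tau_{l'}$.
\item[(iii)] Every $\lambda\in\Sigma_l$ with $u=\dep(\lambda,E_l)\ge t_l-\zeta s_l$ satisfies
\begin{equation}\label{eq:good}
P_{\tau_l}(u)+Q_{\tau_l}(E_l\oplus\lambda)-Q_{\tau_l}(E_l)\ge u+\zeta s_l .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\Sigma=\Sigma_l$ is defined and $s=s_l>h/2$. Use coordinates in which $\Gamma$ is the unit ball. Let $\mu_1,\dots,\mu_d$ be the semi-axes of the John ellipsoid of $\Sigma$, with depths $g_1\ge\dots\ge g_d$. Then $g_1=s-o(1)$, and $\Gamma^+$ agrees with $\conv(\Sigma\cup\Gamma)$ up to a constant dilation.

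\emph{Choice of the offset.} Put
\[
G(\tau)=Q_\tau(\Gamma^+)+\sum_j\big(P_\tau(g_j)-g_j\big).
\]
By \eqref{eq:lip}, $G\le ds+o(1)$. By \eqref{eq:frost}, $\E_\tau G\ge\eta s-o(1)$. So $G(\tau)\ge\eta s/2$ with probability at least $\eta/(3d)$.

For a large constant $A$, exclude three sets of offsets:
\begin{itemize}
\item the unstable ones, which have probability $O(h^{1/6})$;
\item those in $[\zeta s,As]$, which have probability at most $\ln(A/\zeta)/\ell$;
\item those within $2s_{l'}$ of an earlier nonzero $\tau_{l'}$. Each such $\tau_{l'}$ exceeds $As_{l'}$, and we show below that there are $O(\ell)$ steps. So these have probability $O(1/A)$.
\end{itemize}
If $A$ is large and then $h$ is small, some $\tau$ with $G(\tau)\ge\eta s/2$ remains. If $\tau>As$, put $\tau_l=\tau$. If $\tau<\zeta s$, put $\tau_l=0$; in this case $s\ge h^{2/3}$, and $G(0)\ge G(\tau)-4d^2\tau-o(1)$ by \eqref{eq:slide}. In both cases $G(\tau_l)\ge\eta s/4$. Since the $s_l$ are nonincreasing, (ii) holds.

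\emph{Choice of the ellipsoid.} Drop the subscript $\tau_l$, and put $\Gamma_0=\Gamma$. For $j=1,\dots,d$ in turn, look for $\lambda_j\in\Sigma$ such that $\Gamma_j=\Gamma_{j-1}\oplus\lambda_j$ and $u_j=\dep(\lambda_j,\Gamma_{j-1})$ satisfy
\[
u_j\ge g_j-2\zeta s,\qquad P(u_j)+Q(\Gamma_j)-Q(\Gamma_{j-1})<u_j+\zeta s .
\]
Suppose that all $d$ vectors exist. Then $\Gamma_d$ lies in a constant dilate of $\Gamma^+$, so $\sum u_j\le\sum g_j+o(1)$. By \eqref{eq:lip},
\[
Q(\Gamma^+)\le Q(\Gamma_d)+2d\zeta s+o(1),\qquad P(g_j)\le P(u_j)+2\zeta s+o(1).
\]
Hence $G(\tau_l)\le5d\zeta s+o(1)<\eta s/4$, a contradiction.

So there is a first $j$ for which no $\lambda_j$ exists. Then $g_j>2\zeta s$, since otherwise $\lambda_j=0$ would qualify. Put $E_l=\Gamma_{j-1}$ and $t_l=g_j-\zeta s$. This gives (iii).

\emph{Number of steps.} The span of $\mu_1,\dots,\mu_j$ contains a vector $\lambda\in\Sigma$ of the same length as $\mu_j$ and orthogonal to $\lambda_1,\dots,\lambda_{j-1}$. Its norm with respect to $\rho^{t_l}E_l$ is at least $\rho^{\zeta s}/2$. The same holds for its norm with respect to the smaller body $\conv(\Sigma_{l+1}\cup\Gamma)$.

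Adjoining $\pm\lambda$ to a symmetric convex body multiplies its volume by at least the norm of $\lambda$ divided by $d$. So $V_l=|\conv(\Sigma_l\cup\Gamma)|-|\Gamma|$ drops by at least $\zeta s-o(1)$. Since $s-o(1)\le V_l\le ds$, we get $V_{l+1}\le(1-\zeta/(2d))V_l$. As $V_1\le5d$, we reach $s\le h/2$ within $O(\ell)$ steps, with a constant that does not depend on $A$.
\end{proof}

\subsection{A random walk on the flags}
So far every choice depends on the flag. Group the regular flags so that within a group:
\begin{itemize}
\item $R$ is the same, and the ellipsoids $\Gamma,E_l$ agree within a factor $2$;
\item the numbers $b,\tau_l,t_l$ agree within $\log_\rho2$;
\item the functions $(u,v)\mapsto F_\omega(b+u,\rho^v\Gamma)$ on $[-6,6]^2$ agree within $o(1)$.
\end{itemize}
This takes $\lesssim1$ groups. Indeed, by \eqref{eq:lip}, for the last condition it suffices to round the values on a grid of mesh $1/m$, and the number of outcomes does not depend on $\rho$.

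Let $Y$ be a group with $\gtrsim n$ flags, and use the data of one member for all of them. If $\lambda\in\Sigma_l\setminus\Sigma_{l+1}$, then $\lambda/4$ meets the hypothesis of (iii) for each member's own data. So, by \eqref{eq:lip}, inequality \eqref{eq:good} holds up to $o(1)$ for all such $\lambda$ and all flags of $Y$. The increments $P_\tau(u)$ are common to these flags up to $o(1)$.

Let $0=\sigma_1<\dots<\sigma_J$ list $0$ and the offsets $\tau_l$. Then $J=O(\ell)$, and consecutive values differ by more than $h$. Let $\mathcal C_1$ be the partition into cells of shape $(b,\rho^h\Gamma)$. For $k\ge2$, let $\mathcal C_k$ be the partition of shape $(b+\sigma_k,\rho^{-\sigma_k}\Gamma)$.

If the boxes of some shape around the flags of $Y$ each hold $\gtrsim N$ flags, then $Y$ meets $\lesssim n/N$ cells of that shape, by bounded overlap. Now repeatedly delete from $Y$ any cell of any $\mathcal C_k$ that holds less than $1/(2J)$ times the initial average over the nonempty cells of $\mathcal C_k$. At most half of $Y$ is lost. Afterwards, the number of flags of $Y$ in each nonempty cell is both $\lesssim$ and $\gtrsim$ the corresponding box count.

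Draw $\omega_0$ uniformly from $Y$. For $k=1,\dots,J$, draw $\omega_k$ uniformly from the flags of $Y$ in the $\mathcal C_k$-cell of $\omega_{k-1}$. Each $\omega_k=(y_k,z_k,\Xi_k)$ is uniform on $Y$. Define a measure on $\mathbb R^d$ by
\[
\Pi(\cdot)=\Pr\big[\omega_J<\omega_0,\ \Delta(\omega_J,\omega_0)\in\cdot\,\big].
\]
It gives no mass to $\{v:\|v\|<r\}$. We obtain a contradiction by estimating the mass of
\[
S=\{v:\ |\lambda\cdot v|\le5mJ^2\rho^{-b-h}\text{ for all }\lambda\in\Gamma\}
\]
from both sides.

\subsection{Coarse incidences}

\begin{lemma}\label{lem:coarse}
We have $\Pi(S)\gtrsim\rho^{-mJh^{7/6}}$.
\end{lemma}

\begin{proof}
Call a step from $\omega$ to $\omega'$ \emph{good} if $\omega'\le\omega$ and $|\lambda\cdot\Delta(\omega',\omega)|\le4m\rho^{-b-h}$ for all $\lambda\in\Gamma$. Let $Y'\subseteq Y$ have $n'\gtrsim n$ flags. We claim that, from at least half of them, step $k$ is good and lands in $Y'$ with probability $\gtrsim\rho^{-mh^{7/6}}$.

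Let $k\ge2$ and $\tau=\sigma_k$. Refine $\mathcal C_k$ in two ways.
\begin{itemize}
\item A \emph{point class} also fixes a cube of side $\rho^{-b-\tau-h}$ containing $z$, and a cube of side $\rho^{-3}$ containing $y-\bar\Xi z$. Here $\bar\Xi$ is a fixed slope in the cell.
\item A \emph{flat class} also fixes a cell of shape $(b+\tau,\rho^{h-\tau}\Gamma)$, and a cube of side $\rho^{-3}$ containing $y-\bar\Xi z$. Here $\bar\Xi$ is a fixed slope in this finer cell.
\end{itemize}
Suppose that $\omega'\le\omega''\le\omega$, that $\omega,\omega''$ share a flat class, and that $\omega'',\omega'$ share a point class. Then the step from $\omega$ to $\omega'$ is good, because
\[
\Delta(\omega',\omega)=\Delta(\omega',\omega'')+\Delta(\omega'',\omega)+(\Xi''-\Xi)(z'-z'').
\]
Indeed, paired with $\lambda\in\Gamma$, each term is at most $m\rho^{-b-h}+\sqrt d\,\rho^{-b-1}$ in absolute value.

Write $N_{ij}$ for the box count of shape $(b+\tau+ih,\rho^{jh-\tau}\Gamma)$. The set $Y$ meets $U\lesssim n/N_{10}$ point classes and $V\lesssim n/N_{01}$ flat classes. A point class and a flat class share $\lesssim N_{11}$ flags of $Y$.

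Discard the flags of $Y'$ with fewer than $n'/(4U)$ flags of $Y'$ at or before them in their point class. At most $n'/4$ are discarded. All but $n'/4$ of the rest have at least $n'/(4V)$ remaining flags at or before them in their flat class. Those flags meet $\gtrsim N_{01}/N_{11}$ point classes, and each of these supplies $\gtrsim N_{10}$ good destinations in $Y'$. The probability of reaching one is
\[
\gtrsim\frac{N_{10}N_{01}}{N_{00}N_{11}}\gtrsim\rho^{-mh^{7/6}},
\]
by stability. For $k=1$, use the flat classes alone. There are $\lesssim1$ of them in each cell of $\mathcal C_1$, so the probability is $\gtrsim1$. This proves the claim.

Apply the claim for $k=J,J-1,\dots,1$, starting from $Y'=Y$ and passing each time to the half it provides. All steps are then good with probability $\gtrsim\rho^{-mJh^{7/6}}$. On that event $\omega_J\le\omega_0$ and
\[
\Delta(\omega_J,\omega_0)=\sum_k\Delta(\omega_k,\omega_{k-1})+\sum_{k\ge2}(\Xi_{k-1}-\Xi_0)(z_k-z_{k-1})\in S .
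\]
Here the $k$th term of the second sum, paired with $\lambda\in\Gamma$, is at most $mJ\rho^{\sigma_{k-1}-b-\sigma_k}\le mJ\rho^{-b-h}$.

It remains to exclude $\omega_J=\omega_0$. Given $\omega_1,\dots,\omega_J$, the flag $\omega_0$ is uniform in a cell of $\mathcal C_1$. By \eqref{eq:lip}, \eqref{eq:slide} and \eqref{eq:big}, that cell has $\gtrsim\rho^{m\eta/2}$ flags of $Y$. So $\Pr[\omega_J=\omega_0]\lesssim\rho^{-m\eta/2}$, which is negligible for small $h$ and large $m$.
\end{proof}

\subsection{Fourier decay}

\begin{lemma}\label{lem:fourier}
If $\lambda\in\Sigma_1$ and $\dep(\lambda,\Gamma)>h/2$, then $|\hat\Pi(\rho^b\lambda)|\lesssim\rho^{-m\zeta\dep(\lambda,\Gamma)/4}$.
\end{lemma}

\begin{proof}
Take $l$ with $\lambda\in\Sigma_l\setminus\Sigma_{l+1}$. Write $s=s_l$, $E=E_l$, $u=\dep(\lambda,E)$ and $\tau=\tau_l=\sigma_k$. Condition on the $\mathcal C_k$-cell that contains $\omega_{k-1}$ and $\omega_k$. Then $(\omega_0,\dots,\omega_{k-1})$ and $(\omega_k,\dots,\omega_J)$ are independent.

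Let this cell hold $n_0$ flags of $Y$, and let $\Theta n_0$ be the box count of shape $(b+\tau,\rho^{-\tau}\Gamma)$. Then $\Theta\lesssim1$ if $k\ge2$, and $\Theta\lesssim\rho^{mdh}$ if $k=1$.

\emph{Separating the variables.} For $i,j\le n$, the indicator of $i<j$ is an integral of the characters $e^{2\pi\sqrt{-1}\,\vartheta(j-i)}$, $\vartheta\in[0,1]$, against a Dirichlet kernel of $L^1$ norm $O(\ln n)\lesssim1$. Fix a position $\bar z$ in the cell, and put
\[
\xi=\rho^{-\tau}\lambda^\top\Xi_0,\qquad x=\rho^{b+\tau}(z_J-\bar z).
\]
Then $\|x\|\le J$, and $\rho^b\lambda\cdot\Delta(\omega_J,\omega_0)$ equals $-\xi\cdot x$ plus a function of $\omega_0$ and a function of $\omega_J$. So it suffices to bound $|\E\,\alpha(\omega_0)\beta(\omega_J)e^{2\pi i\,\xi\cdot x}|$ for unimodular $\alpha,\beta$.

\emph{Positions.} Fix a cube of side $\rho^{-b-\tau-u}$. For each $i\ge k$ with $\sigma_i<\tau+u$, put $\sigma_i'=\min\{\sigma_{i+1},\tau+u\}$, where $\sigma_{J+1}=\infty$. If $z_J$ lies in the cube, then $z_i$ lies within $J\rho^{-b-\sigma_i'}$ of it. Given the past, this has probability $\lesssim\rho^{-mP_{\sigma_i}(\sigma_i'-\sigma_i)}$, with an extra factor $\Theta$ when $i=k$. By \eqref{eq:sub},
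\[
P_{\sigma_i}(\sigma_i'-\sigma_i)\ge P_\tau(\sigma_i'-\tau)-P_\tau(\sigma_i-\tau)-o(1).
\]
The product over $i$ telescopes. Thus $x$ lies in a given cube of side $\rho^{-u}$ with probability $\lesssim\Theta\rho^{-mP_\tau(u)}$.

\emph{Slopes.} We have $\|\xi-\rho^{-\tau}\lambda^\top\Xi_{k-1}\|\le J$. This is trivial for $k=1$. For $k\ge2$ it holds because $\rho^{-\tau}\lambda\in\rho^{s-\tau}\Gamma\subseteq\rho^{-\sigma_{k-1}}\Gamma$, by (ii).

Split according to the cell $c$ of shape $(b+\tau,\rho^{-\tau}E)$ that contains $\omega_{k-1}$. Let $N_c$ be the largest box count of this shape over the possible values of $\omega_{k-1}$ in $c$. Then $\Pr[c]\le N_c/n_0$. By bounded overlap and \eqref{eq:lip}, $\sum_cN_c\lesssim\Theta n_0$.

Given $c$, the vector $\xi$ ranges over a cube of side $O(J\rho^u)$. Confining $\xi$ to a unit cube confines $\omega_{k-1}$ to a constant dilate of a box of shape $(b+\tau,\rho^{-\tau}(E\oplus\lambda))$ around a flag of $Y$ in $c$. So \eqref{eq:good} gives
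\[
\Pr[c,\ \xi\in\text{a given unit cube}]\lesssim\frac{N_c}{n_0}\,\rho^{-m(u+\zeta s-P_\tau(u))}.
\]

\emph{Combining the bounds.} By Lemma \ref{lem:sieve}, applied conditionally on $c$, the contribution of $c$ is $\lesssim(N_c/n_0)\,\Theta^{1/2}\rho^{-m\zeta s/2}$. The sum over $c$ is $\lesssim\Theta^{3/2}\rho^{-m\zeta s/2}$. If $k=1$, then $s\ge h^{2/3}$, so $3dh/2\le\zeta s/4$ for small $h$. In all cases the bound is $\lesssim\rho^{-m\zeta s/4}$, and $s\ge\dep(\lambda,\Gamma)$.
\end{proof}

\subsection{Completing the proof}
Let $\varphi\ge0$ be smooth, supported in $[-\frac12,\frac12]^d$, and at least $1$ on $[-\frac14,\frac14]^d$. Put $f=\Pi*\varphi(\cdot/r)$. Since the sequence is $r$-eluding, $f$ vanishes near the origin. Taylor's theorem of order $q=\lfloor m\zeta/4\rfloor$ and Fourier inversion give, for every $v$,
\[
f(v)\lesssim\int_{\mathbb R^d}|\lambda'\cdot v|^q\,|\hat\Pi(\lambda')|\,|\hat\varphi(r\lambda')|\,d\lambda' .
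\]
Take $v\in S$ in the support of $\Pi$, so that $\|v\|\le m+1$. The region $\|\lambda'\|_2>\rho^{1+\eta/2}$ contributes less than any fixed power of $1/\rho$, because $\hat\varphi$ decays rapidly.

The remaining region has volume $\lesssim1$. There $\lambda'=\rho^b\lambda$ with $\lambda\in\Sigma_1$, and
\[
|\lambda'\cdot v|^q\lesssim\rho^{q(\dep(\lambda,\Gamma)-h)}.
\]
If the depth is at most $h/2$, the integrand is $\lesssim\rho^{-qh/2}$. Otherwise it is $\lesssim\rho^{-qh}$, by Lemma \ref{lem:fourier}. Hence $f(v)\lesssim\rho^{-m\zeta h/8}$.

The part of $S$ in the support of $\Pi$ is covered by $\lesssim1$ cubes $v+[-r/4,r/4]^d$ centered at such points, and each has mass at most $f(v)$. With Lemma \ref{lem:coarse},
\[
\rho^{-mJh^{7/6}}\lesssim\Pi(S)\lesssim\rho^{-m\zeta h/8}.
\]
Since $J=O(\ln(1/h))$, we can choose $h$ so that $Jh^{7/6}\le\zeta h/16$. The last display then says that $m\zeta h/16$ is bounded independently of $m$. This is false for large $m$, which proves Theorem \ref{thm:geom}.

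\end{document}
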